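# Order-Optimal Resource Augmentation for Hindsight-Fair EV Charging under a Constant Power Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a charging station cannot meet every demand, a natural target is the allocation that is proportionally fair at departure, computed with knowledge of all arrivals. We ask by what factor the power limit and peak rates must be raised for an online algorithm to give *every* electric vehicle (EV) at least its share of that allocation at the original station. Let $\Gamma$ be a known bound on the overload factor, and $\kappa$ a known bound on the spread of the fairness weights per unit of demand. For a constant power limit and arbitrary arrivals, the answer is

$$\Theta\Big(\min\big\{\Gamma,\ 1+\ln(1+\ln\Gamma)+\sqrt{\ln\kappa}\big\}\Big).$$

Weights proportional to demand therefore require only a doubly logarithmic factor. If, in addition, every peak rate is at least the power limit, the optimal factor is $(1+o(1))\ln\ln\Gamma$. We also show that the factor $2\mathrm e$ suffices, at any overload, for one online schedule to match the offline optimum of every demand-weighted, concave, nondecreasing utility of the delivered fractions. The smoothed least-laxity-first algorithm needs a factor $\Omega(\Gamma)$ for either guarantee.

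## I. Introduction

Large charging facilities connect more chargers than their power supply can run at once. On light days, scheduling lets every EV leave with the energy it requested. On heavy days no schedule can do so, and the operator has to divide a shortage among drivers who come and go at different times. What a driver ought to receive then depends on EVs that have not yet arrived.

Worst-case analysis is well developed for the light days. Phillips et al. [1] showed that doubling the speed lets earliest-deadline-first (EDF) and least-laxity-first complete every feasible multiprocessor instance. Chen et al. [2] applied this resource augmentation framework to EV charging. They derived the smoothed least-laxity-first (sLLF) algorithm as an online substitute for an offline concave program, and showed that it is fair with respect to the laxities of the next time slot. Their augmentation bounds assume that all demands can be met, and their fairness property does not address the energy that an EV holds when it leaves.

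Fairness at departure has been studied under statistical assumptions. Zeballos et al. [3] use a fluid model. The closest work is that of Liu et al. [4], who approach weighted proportionally fair targets without augmentation, for Poisson arrivals and a station whose size tends to infinity. Sinclair et al. [5] compare each individual with the fair allocation in hindsight, for stochastic arrivals and a storable resource. Adversarial models of online fair division give ratios that grow with the number $n$ of agents even for aggregate objectives: about $\log n$ for Nash welfare and $\sqrt n$ for the minimum utility [6], [7]. We are not aware of an earlier worst-case guarantee for the fair share of each EV.

This paper determines, up to a constant factor, **the augmentation needed to give every EV its hindsight fair share on every arrival sequence.** The benchmark is weighted proportional fairness at departure, as in [4], evaluated on the realized instance with the original resources. The power limit is constant, and the algorithm knows the bounds $\Gamma$ and $\kappa$. Demands, stays and peak rates may differ between EVs. We prove that the factor

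$$2+3\ln(1+\ln\Gamma)+5\sqrt{\ln\kappa}$$

suffices, and that the smaller of this and the trivial factor $2\Gamma$ has the optimal order. At $\Gamma=\kappa=1$ the bound is the classical factor 2 for feasibility. We also prove that the dependence on $\Gamma$ disappears when only demand-weighted aggregate welfare has to be matched.

The main algorithm tags each EV with the share it would receive if nobody else arrived. Later arrivals can only reduce that share. Moderate reductions are handled by a family of EDF processes, of which only a narrow range needs substantial power in any slot. Large reductions are covered by a small reserve delivered to every EV.

Several ingredients are known. The level structure of the fair allocation comes from Megiddo [8] and Fujishige [9], and our EDF lemma adapts the work-comparison argument of [1]. The lower bounds are in the spirit of Jeżabek's result that no constant speed matches the offline optimum for weighted unit jobs with deadlines [10]. The aggregate guarantee uses doubling with a uniform offset [11] and majorization as a fairness criterion [12]. Its final step is a threshold rule like that of sLLF.

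Section II gives the model and the algorithms, Section III states the guarantees and lower bounds, and Section IV compares them with sLLF. The theorems are proved in the Appendix.

## II. Model and Algorithm

### A. System Model

We use the model of [2], without requiring that all demands be met. Time is divided into slots $t=0,\dots,T-1$. Each EV $i$ in a finite set $\mathcal V$ has an arrival time $a_i$, a departure time $d_i>a_i$, a demand $e_i>0$, a peak rate $\bar r_i>0$ and a fairness weight $w_i>0$. The EVs parked in slot $t$, whether or not they are full, form the set $\mathcal V_t=\{i:a_i\le t<d_i\}$.

A *schedule* charges only parked EVs and satisfies

$$0\le r_i(t)\le\bar r_i,\qquad \sum_i r_i(t)\le P(t). \tag{1}$$

The power limit is a constant $P>0$ unless stated otherwise. The peak rates are *non-binding* if $\bar r_i\ge P$ for all $i$.

For a vector $u$, write $u(S)=\sum_{i\in S}u_i$. A vector $x\ge0$ is *deliverable* if some schedule has $\sum_t r_i(t)=x_i$ for all $i$. By the max-flow min-cut theorem, this holds exactly when

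$$x(S)\le g(S):=\sum_t\min\{P(t),\ \bar r(S\cap\mathcal V_t)\}\quad\text{for all }S\subseteq\mathcal V. \tag{2}$$

The function $g$ is nondecreasing and submodular. Hence the *tight* sets of a deliverable $x$, those with $x(S)=g(S)$, are closed under union and intersection.

**Definition 1 (overload and spread).** Let $\Gamma,\kappa\ge1$. An instance has *overload at most* $\Gamma$ if $(e_i/\Gamma)_i$ is deliverable. It has *spread at most* $\kappa$ if $1\le w_i/e_i\le\kappa$ for all $i$.

Weights proportional to demand correspond to $\kappa=1$. For equal weights, $\kappa$ is the ratio of the largest possible demand to the smallest. If each EV could be fully served on its own and at most $N$ are parked at once, the overload is at most $N$, as the rates $e_i/(N(d_i-a_i))$ show.

**Definition 2 (fair share).** The *fair shares* $x_i^*$ are the unique solution of

$$\max\ \sum_i w_i\ln x_i\quad\text{subject to } x\text{ deliverable and } x_i\le e_i\text{ for all }i. \tag{3}$$

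All fair shares are positive. On a feasible instance, $x_i^*=e_i$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $g(S)$ | most energy that can be offered to the set $S$ |
| $x_i^*$ | fair share of EV $i$ |
| $c_i(\theta)$ | claim of EV $i$ at level $\theta$ |
| $\phi_i$ | level of EV $i$ in hindsight |
| $\alpha_i$ | tag of EV $i$, its level on arrival |
| $s$ | augmentation factor |
| $\mathrm e$ | Euler's number |

### B. Online Scheduling

An online algorithm learns the data of EV $i$ at time $a_i$. It uses *augmentation* $s$ if it satisfies (1) with $s\bar r_i$ and $sP(t)$ in place of $\bar r_i$ and $P(t)$. This is the power+rate augmentation of [2], with $s=1+\epsilon$. An EV declines anything offered beyond its demand, so it receives $x_i=\min\{e_i,\sum_t r_i(t)\}$.

**Definition 3 (hindsight fairness).** An algorithm is *hindsight fair* on an instance if $x_i\ge x_i^*$ for every EV $i$, where $x^*$ is computed without augmentation.

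To describe $x^*$, define the *claim* of EV $i$ at level $\theta\in(0,1]$ by

$$c_i(\theta)=\min\{e_i,\theta w_i\},\qquad c(S;\theta)=\sum_{i\in S}c_i(\theta).$$

We always assume the normalization $w_i\ge e_i$ of Definition 1. The next two lemmas allow any positive $P(t)$.

**Lemma 1 (levels).** There are levels $\phi_i\in(0,1]$ with $x_i^*=c_i(\phi_i)$ such that, for every $\theta\in(0,1]$, the set $H_\theta=\{i:\phi_i<\theta\}$ is tight for $x^*$ and

$$c(X;\theta)>g(H_\theta)-g(H_\theta\setminus X)\quad\text{if }\emptyset\ne X\subseteq H_\theta, \tag{4}$$

$$c(X;\theta)\le g(H_\theta\cup X)-g(H_\theta)\quad\text{if }X\cap H_\theta=\emptyset. \tag{5}$$

*Proof.* Call $j$ *short* if $x_j^*<e_j$. A short EV lies in some tight set, since otherwise its share could be raised. Let $Q_j$ be the smallest such set. Every $i\in Q_j$ satisfies $x_i^*/w_i\le x_j^*/w_j$. Otherwise, moving a little energy from $i$ to $j$ would preserve (2) and improve (3).

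Define

$$\phi_i=\min\big(\{1\}\cup\{x_j^*/w_j:\ j\text{ short},\ i\in Q_j\}\big).$$

Then $\phi_i\ge x_i^*/w_i$, with equality if $i$ is short. Hence $x_i^*=c_i(\phi_i)$.

The set $H_\theta$ is the union of the sets $Q_j$ over all $j$ with $x_j^*<c_j(\theta)$. It is therefore the smallest tight set containing all such $j$. For nonempty $X\subseteq H_\theta$,

$$c(X;\theta)\ge x^*(X)=g(H_\theta)-x^*(H_\theta\setminus X)\ge g(H_\theta)-g(H_\theta\setminus X).$$

Equality throughout would make $H_\theta\setminus X$ a smaller tight set containing all such $j$. This proves (4).

If $X$ is disjoint from $H_\theta$, then $c(X;\theta)\le x^*(X)=x^*(H_\theta\cup X)-g(H_\theta)$, which gives (5). ∎

The *tag* $\alpha_i$ is the level of EV $i$ in the instance formed by all EVs $j$ with $a_j\le a_i$. That instance uses their original data and includes those that have already left. When $P$ is constant, the tag can be computed at time $a_i$.

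**Lemma 2.** For every $\theta\in(0,1]$:

(a) Adding EVs or lowering the power limit does not raise any level. In particular, $\phi_i\le\alpha_i$.

(b) The claims at level $\theta$ of the EVs with $\alpha_i\ge\theta$ are jointly deliverable.

(c) If the claims at level $\theta$ of a set $S$ can be delivered using only slots in which no EV outside $S$ is parked, then $\phi_i\ge\theta$ for all $i\in S$.

*Proof.* (a) Let $g$ and $H$ denote the function (2) and the set $H_\theta$ before the change, and let $g'$ and $K$ denote them afterwards. If $X=H\setminus K$ were nonempty, then

$$c(X;\theta)>g(H)-g(H\cap K)\ge g'(K\cup X)-g'(K)\ge c(X;\theta).$$

The outer inequalities are (4) and (5). The middle one holds slot by slot, because $\min\{P,a+b\}-\min\{P,a\}$ is nondecreasing in $P$ and nonincreasing in $a$. Hence $H\subseteq K$ for every $\theta$.

(b) Otherwise, take an inclusion-minimal set $S$ of such EVs with $c(S;\theta)>g(S)$. Let $i$ be a last-arriving member, and let $K$ be the set $H_\theta$ of the instance defining $\alpha_i$. That instance contains $S$, and $i\notin K$. By minimality, $c(S\cap K;\theta)\le g(S\cap K)$. By (5) and submodularity,

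$$c(S\setminus K;\theta)\le g(S\cup K)-g(K)\le g(S)-g(S\cap K).$$

Adding the two inequalities gives a contradiction.

(c) Let $F$ be the set of those slots, and suppose $X=S\cap H_\theta$ is nonempty. Then

$$g(H_\theta)-g(H_\theta\setminus X)\ge\sum_{t\in F}\min\{P(t),\bar r(X\cap\mathcal V_t)\}\ge c(X;\theta),$$

contrary to (4). ∎

### C. Layered EDF Algorithm

An *EDF process* has member EVs, a demand and a peak rate for each member, and a power budget for each slot. It visits its parked members in order of departure time, with ties broken in a fixed order. Each receives the minimum of its peak rate, its remaining demand in this process, and the unspent budget. Different processes keep separate accounts.

Set

$$\theta_0=\frac1{\kappa\Gamma},\qquad R=(1+\ln\Gamma)\,\mathrm e^{\sqrt{\ln\kappa}},\qquad z_t(\theta)=\sum_{i\in\mathcal V_t:\ \alpha_i<\theta}\bar r_i .$$

**Algorithm 1 (layered EDF).** In each slot $t$:

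1. Compute the tags of the arriving EVs.
2. For each $\theta\in(0,1]$, advance two EDF processes, both with demands $c_i(\theta)$ and peak rates $2\bar r_i$.
   - The *main process* has the members with $\theta\le\alpha_i<R\theta$. Its budget is $3P-2z_t(\theta)$ if $z_t(\theta)<P$, and zero otherwise. Denote its rates by $m_i^\theta(t)$.
   - The *reserve process* has the members with $\alpha_i\ge\theta$ and budget $2P$. Denote its rates by $b_i^\theta(t)$.
3. Offer EV $i$ the rate

$$r_i(t)=\int_0^1m_i^\theta(t)\frac{d\theta}\theta+\frac1R\left(b_i^{\theta_0}(t)+\int_{\theta_0}^1b_i^\theta(t)\frac{d\theta}\theta\right)+\frac1{\ln R}\int_{1/\kappa}^1b_i^\theta(t)\frac{d\theta}\theta . \tag{6}$$

The last term is omitted when $\kappa=1$. For non-binding peak rates, use $\bar r_i$ in place of $2\bar r_i$, and $P$ in place of every nonzero budget.

The process rates are piecewise affine in $\theta$ with finitely many pieces, and $m_i^\theta$ vanishes for $\theta\le\alpha_i/R$. The integrals are therefore well defined.

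### D. Overflow Water-Filling Algorithm

The second algorithm aims at aggregate welfare. It uses neither the weights nor a bound on the overload.

**Algorithm 2 (overflow water-filling).** Put $s=2\mathrm e$. For each offset $\xi\in[0,1)$, maintain bins $k=0,1,\dots$ of sizes $\lambda_k=\mathrm e^{k+\xi}$. In each slot $t$:

1. Take the arriving EVs one at a time. For each $\xi$, offer the EV's whole demand to bin 0, the remainder to bin 1, and so on. Bin $k$ accepts the largest amount for which its vector $u$ of accepted amounts keeps $u/\lambda_k$ deliverable.
2. Advance an EDF process for each bin, with the accepted amounts as demands, peak rates $2\lambda_k\bar r_i$ and budget $2\lambda_kP$. Denote its rates by $n_i^{k,\xi}(t)$, and put $n_i(t)=\int_0^1\sum_kn_i^{k,\xi}(t)\,d\xi$.
3. Offer $r_i(t)=\min\{s\bar r_i,\ L(t)\,n_i(t)\}$, where $L(t)$ is the largest number in $[0,1]$ for which the total is at most $sP$.

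For non-binding peak rates, drop the factor 2 throughout, so that $s=\mathrm e$.

A bin whose size is at least the overload accepts everything offered to it, so only finitely many bins are used. The process rates are continuous in $\xi$.

## III. Performance Analysis

### A. Guarantee for Every EV

**Theorem 1.** Let the power limit be constant. Algorithm 1 is hindsight fair on every instance with overload at most $\Gamma$ and spread at most $\kappa$, using augmentation

$$s=2+3\ln(1+\ln\Gamma)+5\sqrt{\ln\kappa}.$$

For non-binding peak rates, it uses

$$s=1+\ln(1+\ln\Gamma)+2\sqrt{\ln\kappa}.$$

The next theorem gives lower bounds for both parameters.

**Theorem 2.** Suppose an online algorithm with power $sP$ and unlimited peak rates is hindsight fair on every instance with constant $P$, overload at most $\Gamma$ and spread at most $\kappa$. Then:

(i) $s\ge\ln\ln\Gamma-2\ln\ln\ln\Gamma-1$ for all sufficiently large $\Gamma$.

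(ii) $s\ge0.3\,\big\lfloor\min\{\Gamma,\sqrt{\log_2\kappa}\}\big\rfloor$.

Both bounds need only instances with equal weights and $\bar r_i=P$. In (i), the demands are also equal, each EV could be fully served on its own, and at most $\Gamma$ EVs are parked at once.

Let $s^*(\Gamma,\kappa)$ be the infimum of the augmentations with which some online algorithm is hindsight fair on all the instances of Theorem 1.

**Corollary 1.** For a constant power limit, uniformly over $\Gamma,\kappa\ge1$,

$$s^*(\Gamma,\kappa)=\Theta\Big(\min\big\{\Gamma,\ 1+\ln(1+\ln\Gamma)+\sqrt{\ln\kappa}\big\}\Big).$$

For $\kappa=1$ and non-binding peak rates, the optimal augmentation is $(1+o(1))\ln\ln\Gamma$ as $\Gamma\to\infty$.

*Proof.* EDF with augmentation $2\Gamma$ meets all demands, by Lemma 3 in the Appendix. Together with Theorem 1, this gives the upper bound.

A single EV that needs the full supply shows that $s^*\ge1$. By Theorem 2, $s^*$ is then at least a constant multiple of both $1+\ln(1+\ln\Gamma)$ and $\min\{\Gamma,\sqrt{\ln\kappa}\}$. Their sum is at least the displayed minimum.

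The last statement combines the second bound of Theorem 1 with Theorem 2(i). ∎

The same two theorems give the order $\Theta(\log\log N)$ for a station with $N$ chargers, when weights are proportional to demand and each EV could be fully served on its own.

### B. Guarantee for Aggregate Welfare

**Theorem 3.** Let the power limit be constant. Algorithm 2 uses augmentation $2\mathrm e$, or $\mathrm e$ for non-binding peak rates. On every instance, the energies $x$ that it delivers satisfy

$$\sum_ie_i\,f(x_i/e_i)\ \ge\ \sum_ie_i\,f(y_i/e_i) \tag{7}$$

for every deliverable $y$ with $y_i\le e_i$ and every concave nondecreasing $f$ on $[0,1]$. The value $f(0)=-\infty$ is allowed. Moreover, $\min_i x_i/e_i\ge\min_i y_i/e_i$.

One schedule thus matches the offline optimum at the original station for total energy, demand-weighted logarithmic welfare and the smallest delivered fraction.

The offline program behind sLLF has the objective $\sum_i\bar r_i f(\ell_i)$, where $\ell_i=-(e_i-x_i)/\bar r_i$ is the laxity at departure [2]. When $e_i/\bar r_i$ is the same for all EVs, this objective has the form (7), so Theorem 3 covers it too.

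## IV. Performance Evaluation and Comparison

The comparisons in this section are analytical.

### A. Without Resource Augmentation

Dividing all offered rates by $s$ gives a schedule for the original station. Under the assumptions of Theorem 1, every EV then receives at least $x_i^*/s$. For example, take $\kappa=1$ and $\Gamma=1000$. The factor $s$ is below $8.3$, and below $3.1$ for non-binding peak rates.

Conversely, an unaugmented algorithm that guarantees $x_i^*/s$ becomes hindsight fair when its rates are multiplied by $s$. Corollary 1 therefore also determines the order of the best fraction of the fair share that can be guaranteed with no extra resources.

### B. With Resource Augmentation

With augmentation $s$, sLLF uses the laxities $\ell_i(t)=d_i-t-e_i(t)/(s\bar r_i)$, where $e_i(t)$ is the remaining demand. It charges EV $i$ at the rate $s\bar r_i(L-\ell_i(t)+1)$, clipped to the interval $[0,\min\{s\bar r_i,e_i(t)\}]$. The threshold $L$ is chosen to use as much of the power $sP$ as possible.

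**Proposition 1.** Let $\Gamma\ge2$ be an integer and $1\le s\le\Gamma-1$. There are instances with constant $P$, overload at most $\Gamma$ and spread 1 on which sLLF with augmentation $s$ gives some EV an arbitrarily small fraction of its demand, although $x_i^*=e_i/\Gamma$ for all $i$.

*Proof.* Take $P=e_i=\bar r_i=w_i=1$. Let $T$ EVs stay for all $T$ slots. In each slot, let $\Gamma-1$ further EVs arrive and stay for that slot only. Giving $1/\Gamma$ to every EV is deliverable and uses the whole supply, so this allocation solves (3).

Under sLLF, the one-slot EVs already absorb $\Gamma-1\ge s$ at $L=0$, so we may take $L\le0$. Before the last slot, each long-staying EV has laxity at least 1 and receives nothing. These $T$ EVs therefore share at most $s$ units. Let $T\to\infty$. ∎

**Table II. Augmentation for constant $P$ and $\kappa=1$**

| Guarantee | sLLF | Best online algorithm |
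|---|---|---|
| All the objectives of Theorem 3 | $\Omega(\Gamma)$ | at most $2\mathrm e$ |
| Fair share of every EV | $\Omega(\Gamma)$ | $\Theta(\log\log\Gamma)$ |

The upper bounds extend to a time-varying supply of which only bounds $0<P_{\min}\le P(t)\le P_{\max}$ are known. Run either algorithm with $P=P_{\max}$. Raising the supply to $P_{\max}$ preserves deliverability and, by Lemma 2(a), lowers no fair share. The general bounds of Theorems 1 and 3 therefore hold with $s$ multiplied by $P_{\max}/P_{\min}$. We do not claim that this dependence is optimal.

## V. Conclusion

Under a constant power limit, an online station can give every driver the share that a fully informed fair operator would have given, and we have determined the order of the extra capacity this requires. With weights proportional to demand, the factor is doubly logarithmic in the overload. Unequal weights per unit of demand add a term of order $\sqrt{\log\kappa}$, until it becomes cheaper to serve everyone in full. Demand-weighted aggregate welfare needs only a constant factor.

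We have not analyzed running time or tested the algorithms on charging data. The leading constant for binding peak rates and the best constant in Theorem 3 are also not determined here.

## Appendix

We first record when EDF keeps up with a reference schedule. Predecessors are taken in the EDF order.

**Lemma 3.** Let a schedule $y$ satisfying (1) with constant $P$ deliver exactly the demands of a set $J$, and let $y(t)$ be its total rate in slot $t$. Consider an EDF process whose members include $J$, with these demands. Suppose that whenever $y(t)>0$, each parked $i\in J$ satisfies one of the following:

- EV $i$ receives the minimum of $2\bar r_i$ and its remaining demand.
- EV $i$ and its predecessors in $J$ together receive at least $y(t)+P$.

Then the process meets all demands of $J$. For non-binding peak rates, the same holds with $\bar r_i$ and $P$ in place of $2\bar r_i$ and $y(t)+P$.

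*Proof.* Suppose not. Let $j$ be the first EV of $J$ in the order whose demand is not met, and let $J'$ consist of $j$ and its predecessors in $J$. Let $D(\tau)$ be the energy that $y$ gives $J'$ in the slots before $\tau$, minus the energy that the process gives $J'$ in those slots. Then $D(0)=0$ and $D(d_j)>0$.

Take the least $\tau$ with $D(\tau)>0$. At time $\tau$, some $i\in J'$ has received less from the process than from $y$. This EV is unfinished. Since $\tau\le d_j$ and the predecessors of $j$ finish on time, $a_i<\tau\le d_i$.

Consider the slots in $[a_i,\tau)$ with $y(t)>0$. Let $n_1$ count those in which $i$ receives $2\bar r_i$, and let $n_2$ count the others. Because $i$ is behind, $2\bar r_in_1<\bar r_i(n_1+n_2)$, so $n_1<n_2$.

In each of the $n_2$ slots the second alternative holds, so $D$ falls by at least $P$. In each of the $n_1$ slots it rises by at most $P$, and it does not rise when $y(t)=0$. Thus $D(\tau)<D(a_i)\le0$, a contradiction.

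In the non-binding case, $D$ rises in slot $\tau-1$, so $y(\tau-1)>0$. Either alternative then gives $J'$ at least $P$ in that slot, which is again a contradiction. ∎

In particular, EDF with peak rates $2\bar r_i$ and budget $2P$ meets any deliverable demands. For non-binding peak rates, $\bar r_i$ and $P$ suffice.

### A. Proof of Theorem 1

Since $c_i(\theta_0)\le e_i/\Gamma$, Lemma 2(c) with $S=\mathcal V$ and Lemma 2(a) give

$$\theta_0\le\phi_i\le\alpha_i\quad\text{for all } i.$$

*Step 1: the main process at level $\theta$ delivers $c_i(\theta)$ to every member with $\phi_i\ge\theta$.*

Let $J$ be the set of these members, and put $\eta_t=\bar r(H_\theta\cap\mathcal V_t)$. Take a schedule delivering $x^*$. Since $H_\theta$ is tight, this schedule gives $H_\theta$ exactly $\min\{P,\eta_t\}$ in every slot. Restrict it to $J$, and multiply the rates of EV $i$ by $c_i(\theta)/x_i^*\le1$. The resulting schedule $y$ delivers the claims of $J$ and satisfies

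$$y(t)\le\max\{0,\ P-\eta_t\}.$$

Suppose $y(t)>0$, so that $\eta_t<P$. An EV with a tag below $\theta$ lies in $H_\theta$ and is not a member of the process. Hence $z_t(\theta)\le\eta_t<P$, and the budget is $3P-2z_t(\theta)$. The members that lie in $H_\theta$ consume at most $2(\eta_t-z_t(\theta))$.

If the budget prevents some $i\in J$ from satisfying the first alternative of Lemma 3, then $i$ and its predecessors in $J$ receive at least

$$3P-2\eta_t\ \ge\ 2P-\eta_t\ \ge\ y(t)+P.$$

Lemma 3 therefore applies.

In the non-binding case, $\eta_t<P$ means that no EV of $H_\theta$ is parked. The whole budget $P$ is then available to $J$, and the second form of Lemma 3 applies.

*Step 2: the reserve terms of (6) offer EV $i$ at least $c_i(\alpha_i/R)$.*

By Lemmas 2(b) and 3, the reserve process at each level $\theta\le\alpha_i$ delivers $c_i(\theta)$. Put $\gamma=e_i/w_i$, so that $\theta_0\le1/\kappa\le\gamma\le1$.

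If $\alpha_i\le\gamma$, the terms with coefficient $1/R$ supply

$$\frac1R\Big(\theta_0w_i+\int_{\theta_0}^{\alpha_i}w_i\,d\theta\Big)=\frac{\alpha_iw_i}R\ge c_i(\alpha_i/R).$$

Otherwise $q=\alpha_i/\gamma>1$, which forces $\kappa>1$ and $R>1$. The same terms, restricted to $\theta\le\gamma$, supply $e_i/R$. The last term of (6), restricted to $[\gamma,\alpha_i]$, supplies $e_i\ln q/\ln R$. Now

$$\frac1R+\frac{\ln q}{\ln R}\ \ge\ \min\Big\{1,\frac qR\Big\}=\frac{c_i(\alpha_i/R)}{e_i}.$$

This is clear for $q\ge R$. On $[1,R]$ it holds at both endpoints, and the left side is concave while the right side is linear.

*Step 3: every EV receives its fair share.*

If $\phi_i\le\alpha_i/R$, Step 2 suffices. Otherwise, Step 1 applies to EV $i$ at every $\theta\in(\alpha_i/R,\phi_i]$. Since $c_i(\theta)/\theta\ge c_i'(\theta)$ almost everywhere, the first term of (6) supplies at least

$$\int_{\alpha_i/R}^{\phi_i}c_i(\theta)\frac{d\theta}\theta\ \ge\ c_i(\phi_i)-c_i(\alpha_i/R).$$

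Adding Step 2 gives $c_i(\phi_i)=x_i^*$.

*Step 4: the resources used by the main processes.*

If $R=1$, these processes have no members. Assume $R>1$. EV $i$ is a member only for $\theta\in(\alpha_i/R,\alpha_i]$, so it receives a rate of at most $2\bar r_i\ln R$ from them.

Fix a slot $t$, and let $p(\theta)=\sum_i m_i^\theta(t)$. The function $z_t$ is nondecreasing, left-continuous and zero near 0. There is therefore a largest $\bar\theta\in(0,1]$ with $z_t(\bar\theta)<P$, and $p$ vanishes above $\bar\theta$.

For $\theta\le\bar\theta$, the processes at levels $\theta/R,\theta/R^2,\dots$ have disjoint sets of members, all with tags below $\theta$. Hence

$$\sum_{n\ge0}p(\theta/R^n)\le\big(3P-2z_t(\theta)\big)+2z_t(\theta)=3P.$$

The measure $d\theta/\theta$ is invariant under scaling, so

$$\int_0^1p(\theta)\frac{d\theta}\theta=\int_{\bar\theta/R}^{\bar\theta}\ \sum_{n\ge0}p(\theta/R^n)\frac{d\theta}\theta\le3P\ln R.$$

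In the non-binding case, $z_t(\theta)=0$ for $\theta\le\bar\theta$. The two bounds become $\bar r_i\ln R$ and $P\ln R$.

*Step 5: the resources used by the reserve processes.*

Their total coefficient in (6) is

$$\mu=\frac{1+\ln(\kappa\Gamma)}R+\frac{\ln\kappa}{\ln R},$$

with the second term omitted when $\kappa=1$. Since $\mathrm e^v\ge1+v^2$ for $v\ge0$, we have $R\ge(1+\ln\Gamma)(1+\ln\kappa)\ge1+\ln(\kappa\Gamma)$. Also $\ln R\ge\sqrt{\ln\kappa}$. Thus $\mu\le1+\sqrt{\ln\kappa}$.

The augmentation is at most $3\ln R+2\mu$ in general, and at most $\ln R+\mu$ for non-binding peak rates. Substituting $\ln R=\ln(1+\ln\Gamma)+\sqrt{\ln\kappa}$ proves both bounds. ∎

### B. Proof of Theorem 2

Both parts use $P=\bar r_i=w_i=1$ and the same arrangement of stays.

Fix integers $M,h\ge1$, and put $p_j=M^{h-j-1}$ for $0\le j<h$. A *block of depth* $j$ consists of $M$ consecutive *pieces* of $p_j$ slots each. Its first piece is its *head*. The whole horizon of $M^h$ slots is the block of depth 0. If $j<h-1$, every piece other than the head is a block of depth $j+1$.

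The blocks of depth $j$ cover a fraction $(1-1/M)^j$ of the horizon. The heads are disjoint and together cover a fraction $1-(1-1/M)^h$.

At the start of each block, $M$ groups of EVs arrive. Group $l$ departs at the end of piece $l$. Its composition depends only on $l$ and the depth $j$.

We will choose the groups, levels $\theta_{j,l}\in(0,1]$ and numbers $\beta_l$ so that the following hold at level $\theta_{j,l}$:

1. Groups $1,\dots,l$ of a block of depth $j$ together claim at most $p_j$, and group $l$ claims $\beta_lp_j$.
2. Each later group of that block claims at most $p_j$.
3. The $M$ groups of a block of depth $j'<j$ together claim at most $p_{j'}$.

These conditions imply

$$s\ \ge\ \big(1-(1-1/M)^h\big)\sum_{l=1}^M\beta_l. \tag{8}$$

To prove (8), consider group $l$ of a block $B$ of depth $j$, and let $d$ be its departure time. Delete all EVs that arrive at or after $d$. The shortened instance obeys the same bounds on overload and spread.

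Let $S$ consist of all groups of $B$ and of its ancestors. Deliver their claims at level $\theta_{j,l}$ as follows. Serve the groups of each ancestor in its head, groups $1,\dots,l$ of $B$ in the head of $B$, and each group $l'>l$ of $B$ in piece $l'$. Conditions 1–3 show that the claims fit.

In the shortened instance, only EVs of $S$ are parked in these slots. Indeed, a head meets no deeper block, and the blocks inside pieces $l+1,\dots,M$ of $B$ start at or after $d$. By Lemma 2(c), the fair shares of group $l$ in the shortened instance total at least $\beta_lp_j$.

The algorithm cannot distinguish the two instances before time $d$. It must therefore give this group at least $\beta_lp_j$ on the full instance as well. Summing over all groups and comparing with the available energy $sM^h$ proves (8).

*Part (i).* Let every group contain $M^{h-1}$ EVs of demand 1, and set $\theta_{j,l}=1/(lM^j)$. At this level every group claims $p_j/l$. Conditions 1–3 hold with $\beta_l=1/l$, because $Mp_j\le p_{j'}$ for $j'<j$.

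The spread is 1. The groups of a block have total demand $M^h$ and its head has at least one slot, so the overload is at most $M^h$. At most $hM^h$ EVs are parked at once.

Put $\Lambda=\ln\Gamma$, and choose

$$M=\Big\lfloor\frac{\Lambda}{2\ln^2\Lambda}\Big\rfloor,\qquad h=\lceil M\ln M\rceil.$$

For large $\Gamma$, we have $\ln(hM^h)\le\Lambda/2+O(\ln\Lambda)\le\Lambda$. Also $(1-1/M)^h\le1/M$. By (8),

$$s\ge(1-1/M)\ln M=\ln\Lambda-2\ln\ln\Lambda-\ln2-o(1),$$

which proves (i).

*Part (ii).* Take $h=M=\lfloor\min\{\Gamma,\sqrt{\log_2\kappa}\}\rfloor$, and assume $M\ge1$, since otherwise there is nothing to prove. Let group $l$ at depth $j$ consist of $p_j/\sigma_{j,l}$ EVs, each of demand

$$\sigma_{j,l}=2^{-(jM+l-1)}.$$

The spread is at most $2^{M^2}\le\kappa$. Each group has total demand $p_j$, so a fraction $1/M$ of it can be delivered at total rate $1/M$ in its own piece. A slot lies in at most $M$ blocks, so the overload is at most $M\le\Gamma$.

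Set $\theta_{j,l}=\sigma_{j,l}/2$. At this level, group $l'$ at depth $j'$ claims

$$p_{j'}\min\{1,\ 2^{(j'-j)M+l'-l-1}\}.$$

Condition 2 is immediate. In each of the sums in conditions 1 and 3, the exponents are distinct negative integers, so those conditions hold with $\beta_l=1/2$. By (8), $s\ge(1-1/\mathrm e)M/2\ge0.3M$. ∎

### C. Proof of Theorem 3

Step 3 of Algorithm 2 enforces the augmentation bound. By Lemma 3, applied after scaling, every bin completes the demands it accepted. Hence $\sum_tn_i(t)=e_i$.

Fix a deliverable $y$ with $y_i\le e_i$. We first prove that

$$\sum_i\min\{x_i,\theta e_i\}\ \ge\ \sum_i\min\{y_i,\theta e_i\}\quad\text{for every }\theta\in(0,1]. \tag{9}$$

Fix $\theta$. For each offset $\xi$, let $k(\xi)$ be the first bin with $\lambda_k\ge1/\theta$. Define

$$v_i(t)=\theta\int_0^1\sum_{k\le k(\xi)}n_i^{k,\xi}(t)\,d\xi.$$

Clearly $v_i(t)\le\theta n_i(t)$.

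*Step 1: $v$ fits within the augmented resources.*

For $\xi$ uniform on $[0,1)$, the number $\ln(\theta\lambda_{k(\xi)})$ is uniform on $[0,1)$. Therefore

$$\theta\int_0^1\sum_{k\le k(\xi)}\lambda_k\,d\xi\ \le\ \frac{\mathrm e}{\mathrm e-1}\int_0^1\theta\lambda_{k(\xi)}\,d\xi=\mathrm e.$$

It follows that $v_i(t)\le s\bar r_i$ and $\sum_iv_i(t)\le sP$, in both versions of the algorithm.

*Step 2: $v$ carries enough energy.*

Fix $\xi$, and consider bin $k(\xi)$, with size $\lambda$ and final accepted vector $u$. If it rejects part of the offer of EV $i$, then $i$ lies in a set $S$ with $u(S)=\lambda g(S)$. By submodularity, the union $Z$ of these sets satisfies the same equality.

The total amount rejected by this bin is thus at most $e(Z)-\lambda g(Z)$. Since $\theta\lambda\ge1$ and $y(Z)\le g(Z)$,

$$\theta\big(e(Z)-\lambda g(Z)\big)\le\theta e(Z)-y(Z)\le\sum_i\max\{0,\ \theta e_i-y_i\}.$$

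All other demand is accepted by bins $0,\dots,k(\xi)$. Subtracting from $\theta e(\mathcal V)$ and averaging over $\xi$ gives

$$\sum_{i,t}v_i(t)\ge\sum_i\min\{y_i,\theta e_i\}. \tag{10}$$

*Step 3: the offered rates do at least as well as $v$.*

In every slot,

$$\sum_i\min\{r_i(t),\theta n_i(t)\}\ge\sum_iv_i(t). \tag{11}$$

If $L(t)\ge\theta$, this holds term by term, because $v_i(t)\le\min\{s\bar r_i,\theta n_i(t)\}$. If $L(t)<\theta$, then $r_i(t)\le\theta n_i(t)$ for all $i$ and the power constraint is met with equality. The left side is then $sP$, and Step 1 applies.

Since $\min\{x_i,\theta e_i\}\ge\sum_t\min\{r_i(t),\theta n_i(t)\}$, inequalities (10) and (11) prove (9).

*Step 4: passing to concave functions.*

If $\min_iy_i/e_i>0$, take this value as $\theta$ in (9). It follows that $x_i/e_i\ge\min_jy_j/e_j$ for every $i$, which is trivial when the minimum is zero.

For (7), we may assume that the right side is finite. Then $f$ is finite at all the fractions $x_i/e_i$ and $y_i/e_i$. By linear interpolation, $f$ agrees at these finitely many points with a constant plus a nonnegative combination of functions $\min\{\cdot,\theta\}$, with $\theta\in(0,1]$. The same combination of the inequalities (9) gives (7). ∎

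## References

[1] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, no. 2, pp. 163–200, 2002.

[2] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610.

[3] M. Zeballos, A. Ferragut, and F. Paganini, "Proportional fairness for EV charging in overload," *IEEE Transactions on Smart Grid*, vol. 10, no. 6, 2019.

[4] J. Liu, H. Zhang, and J. Zhang, "Proportional fairness at departure: Asymptotically optimal electric vehicle charging," arXiv:2612.44775.

[5] S. R. Sinclair, G. Jain, S. Banerjee, and C. L. Yu, "Sequential fair allocation: Achieving the optimal envy-efficiency tradeoff curve," arXiv:2105.05308.

[6] S. Barman, A. Khan, and A. Maiti, "Universal and tight online algorithms for generalized-mean welfare," arXiv:2109.00874.

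[7] Z. Huang, C. S. Lee, X. Shu, and Z. Wang, "The long arm of Nashian allocation in online $p$-mean welfare maximization," arXiv:2504.13430.

[8] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, pp. 97–107, 1974.

[9] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, no. 2, pp. 186–196, 1980.

[10] J. Jeżabek, "Increasing machine speed in on-line scheduling of weighted unit-length jobs in slotted time," in *Proc. SOFSEM*, 2009.

[11] M. Chrobak and C. Kenyon-Mathieu, "SIGACT news online algorithms column 10: Competitiveness via doubling," *ACM SIGACT News*, vol. 37, no. 4, 2006.

[12] A. Goel, A. Meyerson, and S. Plotkin, "Approximate majorization and fair online load balancing," *ACM Transactions on Algorithms*, vol. 1, no. 2, 2005.
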